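# On the Limits of Lexicographic Proof Rules for Probabilistic Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized lexicographic ranking supermartingales (GLexRSMs), introduced by Chatterjee, Goharshady, Novotný, Zárevúcky and Žikelić, certify almost-sure termination with components that may be negative. The price is a side condition, expected leftward non-negativity. For two classes of proof rules, we determine how far the GLexRSM rule can be relaxed while staying sound for all integrable stochastic processes. First, we consider lexicographic rules that keep partial non-negativity and a unit decrease, and that are convex in the certificate, as synthesis by linear programming requires. We characterize the sound ones by one explicit inequality per component. It permits a strict weakening of expected leftward non-negativity. However, if a sound rule of this class adds only lower bounds to the ranking condition and is closed under probabilistic mixing, then a fixed affine substitution turns all its certificates into GLexRSMs. Second, we allow any finite combination of the three kinds of GLexRSM conditions, with no prescribed order and at most one upper bound on each new value. Soundness of such a rule is decidable in polynomial time, and every sound one reduces to GLexRSMs.

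## 1 Introduction

Probabilistic programs (PPs) are imperative programs that can draw random values. The basic liveness question about a PP is whether it terminates *almost surely* (a.s.), that is, with probability 1.

Termination of a non-probabilistic program is commonly proved by a lexicographic ranking function. Such functions differ in where their components must be non-negative: everywhere [2], up to the component that ranks the current transition [3], or in that component only [5]. All three choices are sound, and the weaker ones admit more linear certificates.

For PPs, decrease is required only in expectation [6], and the choice affects soundness. The lexicographic ranking supermartingales (LexRSMs) of [1] are non-negative everywhere, and the analogue of [5] is unsound [8]. Chatterjee et al. [7] found a sound analogue of [3], the *generalized LexRSM* (GLexRSM). Every step has a *level* $i$, the index of the component that ranks it. Write $f_j$ and $f_j'$ for the values of component $j$ before and after the step. For all $j\le i$, a GLexRSM satisfies:

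1. *P-RANK:* $\mathbb E[f_j']\le f_j$ if $j<i$, and $\mathbb E[f_i']\le f_i-1$.
2. *P-NNEG* (partial non-negativity): $f_j\ge 0$.
3. *EXP-NNEG* (expected leftward non-negativity): $\mathbb E[f_j'\cdot\mathbb I(\text{next level}<j)]\ge 0$.

We call the event in condition 3 an *exit* of component $j$. It is shown in [7] that this condition cannot be deleted. That leaves open whether it is the right condition, and whether the three conditions could be combined into a better rule.

```
x := 1
while x >= 0 do
    if prob(q(x)) then x := x + 1 - 2/q(x)
                  else x := x + 1 fi
od
```

**Fig. 1.** Motivating examples: (a) $q(x)=1/(x+1)$; (b) $q(x)=1/(x+1)^2$. One iteration counts as one step.

In both programs of Figure 1, the variable $x$ satisfies P-RANK and P-NNEG and violates EXP-NNEG. Program (a) survives $t$ iterations with probability $1/(t+1)$, so it terminates a.s. Program (b) runs forever with probability $\prod_{k\ge2}(1-k^{-2})=1/2$. On exit, $x$ falls to a depth that is linear in its last value in (a) and quadratic in (b). We show that linear depth is the limit for convex lower-bound conditions.

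*Contribution: The Sound Convex Rules.* The synthesis algorithms of [1,2,7] find one component at a time by solving convex constraints. We axiomatize the rules of this shape that keep P-NNEG and a unit decrease, and that accept ordinary non-negative components (Definition 2). Their conditions may couple several components and may depend arbitrarily on the probabilities of the next levels.

1. Theorem 1 characterizes the sound convex rules. For rules that add lower bounds to P-RANK, it says the following. After a triangular change of coordinates, the mean value of a component, conditioned on an unlikely exit, must be at least $-c(1+\text{current value})$ for a constant $c$. Every such rule without this property accepts a process that runs forever with probability at least $1/2$.
2. Theorem 2 treats convex rules that are also closed under probabilistic mixing. This covers conditions that are linear in the current values, the level probabilities and the expectations restricted to levels. Among these rules, no lower-bound condition improves on EXP-NNEG, up to an affine substitution.

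*Contribution: Rules without a Prescribed Order.* We then give up P-NNEG and the lexicographic order. A *clause rule* attaches any conditions of the three kinds above to the edges of a finite control graph. It may restrict expectations to any set of next edges. It may also bound one component by another, provided that each new value has at most one upper bound. Theorem 3 shows that a clause rule is sound exactly when suitable sums of its components and constants always form a GLexRSM, and that this is decidable in polynomial time.

Throughout, soundness refers to all integrable processes, in line with the abstract soundness theorem of [7]. More can be sound on restricted classes of programs, as we discuss next.

*Related work.* The earlier lower bounds known to us refute individual rules [7,8,13]. Our counterexamples build on the idea of Example 1 in [7], where ever rarer falls to very negative values pay for the ranking.

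The closest positive results are due to Takisaka and co-authors. The work [13] introduces $\varepsilon$-fixability, which asks that ranking survive when negative values are overwritten by $-\varepsilon$. A refinement waives ranking at steps where a component is likely to drop out, and the same waiver appears in our Theorem 1. The work [13] also shows that EXP-NNEG is redundant for linear certificates of linear programs with well-behaved distributions. The work [12] extends this to polynomial certificates by weighing the shortfall below zero against the size of the certificate. The sufficiency half of Theorem 1 is close to this in spirit, and is a short application of the Robbins–Siegmund theorem [11]. Our main contribution is the converse, which covers a whole class of rules.

Comparisons between different components come from size-change termination [9]. Section 4 adapts the thread preservers of Ben-Amram and Lee [4] and the pruning scheme of [2]. We do not consider rules that obtain progress from variance or from a vanishing decrease, such as [10].

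*Paper organization.* Section 2 fixes notation. Section 3 treats convex rules and Section 4 treats clause rules. Section 5 draws the consequence for programs. Three technical lemmas are proved in the Appendix.

## 2 Mathematical Preliminaries

Vectors are written in boldface and compared componentwise. We write $\mathbf x[i]$ for a component, $|\mathbf x|=\sum_i|\mathbf x[i]|$ for the norm, $\mathbf e_j$ for a unit vector and $\mathbf 1$ for the all-ones vector. The indicator of an event $A$ is $\mathbb I(A)$. Relations between random variables are meant almost surely.

Fix a filtration $(\mathcal F_t)_{t\ge0}$. An $n$-dimensional *levelled process* consists of adapted integrable vectors $\mathbf X_t\in\mathbb R^n$ and adapted *levels* $\Lambda_t\in\{0,\dots,n\}$, where level 0 is absorbing. Its *termination time* $T$ is the first $t$ with $\Lambda_t=0$. The process is a *GLexRSM* if, for all $t$ and all $1\le j\le n$, on $\{\Lambda_t\ge j\}$ we have

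$$\mathbb E[\mathbf X_{t+1}[j]\mid\mathcal F_t]\le \mathbf X_t[j]-\mathbb I(\Lambda_t=j),\qquad \mathbf X_t[j]\ge0,\qquad \mathbb E[\mathbf X_{t+1}[j]\,\mathbb I(\Lambda_{t+1}<j)\mid\mathcal F_t]\ge0 .$$

It is a *LexRSM* if, in addition, $\mathbf X_t\ge\mathbf 0$ everywhere.

Besides linear programming (LP) duality and the $L^1$ law of large numbers, we use three known results.

- **Soundness of GLexRSMs** [7, Theorem 1]. Every GLexRSM has $\mathbb P[T<\infty]=1$.
- **Lévy's Borel–Cantelli lemma** [14, Theorem 12.15]. Let $A_t\in\mathcal F_t$. Almost surely, only finitely many $A_t$ occur if and only if $\sum_t\mathbb P[A_{t+1}\mid\mathcal F_t]<\infty$.
- **The Robbins–Siegmund theorem** [11]. Let $V_t,\beta_t,\xi_t,\zeta_t$ be finite, non-negative and adapted, with $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+\beta_t)V_t+\xi_t-\zeta_t$. Almost surely on $\{\sum_t(\beta_t+\xi_t)<\infty\}$, the sequence $V_t$ has a finite limit and $\sum_t\zeta_t<\infty$.

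## 3 Convex Lexicographic Proof Rules

We identify a proof rule with the set of one-step behaviors that it accepts.

**Definition 1 (Step).** A *$j$-step* is a triple $s=(\mathbf x,\mathbf Y,\Lambda)$. Here $\mathbf x\in\mathbb R^j_{\ge0}$, $\mathbf Y$ is an integrable random vector in $\mathbb R^j$, and $\Lambda$ is a random element of $\{0,\dots,j\}$, such that $\mathbf Y[i]\ge0$ on $\{\Lambda\ge i\}$ for all $i$. Steps with the same $\mathbf x$ and the same law of $(\mathbf Y,\Lambda)$ are identified. For $i\le j$, the *projection* $s|_i$ keeps the first $i$ components and replaces $\Lambda$ by $\min(\Lambda,i)$.

Intuitively, $\mathbf x$ and $\mathbf Y$ are the current and next values of the first $j$ components, and $\Lambda$ is the next level, capped at $j$. The sign requirements are those of P-NNEG.

**Definition 2 (Convex Rule).** A *convex rule* $K$ consists of sets $K_j^w$ of $j$-steps, for $j\ge1$ and $w\in\{0,1\}$, with the following properties. We let $K^0_0$ contain the unique 0-step.

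- **(R1)** For every fixed $\Lambda$ on any probability space, the set of all $(\mathbf x,\mathbf Y)$ with $(\mathbf x,\mathbf Y,\Lambda)\in K_j^0$ is convex.
- **(R2)** If $s\in K_j^0$, then $s|_{j-1}\in K^0_{j-1}$. Conversely, if a $j$-step $s$ satisfies $s|_{j-1}\in K^0_{j-1}$, $\mathbf Y[j]\ge0$ and $\mathbb E[\mathbf Y[j]]\le\mathbf x[j]-w$, then $s\in K_j^w$.
- **(R3)** If $(\mathbf x,\mathbf Y,\Lambda)\in K_j^1$, then $(\mathbf x,\mathbf Y,\Lambda)$ and $(\mathbf x,\mathbf Y+\mathbf e_j,\Lambda)$ lie in $K_j^0$.

The rule *accepts* a levelled process if the following holds for all $t$ and $j\ge1$, a.s. on $\{\Lambda_t=j\}$. The vector $\mathbf X_t[1..j]$ and the conditional law of $(\mathbf X_{t+1}[1..j],\min(\Lambda_{t+1},j))$ given $\mathcal F_t$ form a step in $K_j^1$. The rule is *sound* if every accepted process, of any dimension, terminates a.s.

The set $K_j^0$ is what the $j$-th round of a synthesis algorithm demands of every transition not yet ranked. The set $K_j^1$ is what it demands of the transitions that it ranks. By (R2), an ordinary non-negative component may always be appended. By (R3), a ranked step has one unit to spare.

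Call a $j$-step *standard* if $\mathbf Y\ge\mathbf 0$ and $\mathbb E[\mathbf Y]\le\mathbf x$. By (R2) and induction, every standard step lies in $K_j^0$, and it lies in $K_j^1$ if $\mathbb E[\mathbf Y]\le\mathbf x-\mathbf e_j$.

A convex rule is a *sign rule* if all steps in $K_j^0$ satisfy $\mathbb E[\mathbf Y]\le\mathbf x$, and $K_j^0$ is closed under replacing $\mathbf Y$ by any $\mathbf Y'\ge\mathbf Y$ with $\mathbb E[\mathbf Y']\le\mathbf x$. These are the rules that add only lower bounds to P-RANK. The GLexRSM rule is the sign rule

$$K_j^w=\big\{s:\ \mathbb E[\mathbf Y]\le\mathbf x-w\,\mathbf e_j\ \text{ and }\ \mathbb E[\mathbf Y[i]\,\mathbb I(\Lambda<i)]\ge0\text{ for all }i\le j\big\}.$$

The *exit probability*, the *risk* and the *gain* of a $j$-step are

$$p(s)=\mathbb P[\Lambda<j],\qquad r(s)=p(s)\,(1+|\mathbf x|),\qquad \mathbf d(s)=\mathbb E[\mathbf Y\,\mathbb I(\Lambda=j)]-\mathbf x .$$

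A *triangular form* of order $j$ is a linear function $f_j(\mathbf x)=\mathbf x[j]+\sum_{i<j}a_i\,\mathbf x[i]$ with all $a_i\ge1$. Note that $|\mathbf x|\le f_j(\mathbf x)$ for $\mathbf x\in\mathbb R_{\ge0}^j$. We can now state the main result of this section.

**Theorem 1.** *A convex rule $K$ is sound if and only if, for every $j$, there are a triangular form $f_j$ and a constant $c_j\ge2$ such that*

$$f_j(\mathbf d(s))\le c_j\,r(s)\qquad\text{for all }s\in K_j^0\text{ with }p(s)\le1/c_j. \tag{1}$$

*If $j$ is the least index for which no such pair exists, then $K$ accepts a $(j+1)$-dimensional process with $\mathbb P[T=\infty]\ge1/2$. For a sign rule, (1) is equivalent to*

$$\mathbb E[f_j(\mathbf Y)\,\mathbb I(\Lambda<j)]\ge-c_j\,\mathbb P[\Lambda<j]\,(1+|\mathbf x|)\qquad\text{for all }s\in K_j^0\text{ with }p(s)\le1/c_j. \tag{2}$$

The difficulty lies in necessity. A step that violates (1) may be available only at huge values of $\mathbf x$. Its gain may come from a very unlikely outcome, and it may use up the earlier components. The following two lemmas, proved in Appendices A and B, remove these obstacles. The first finds steps whose gain in component $j$ outweighs all costs.

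**Lemma 1.** *Let $j$ be the least index for which no pair $(f_j,c_j)$ satisfies (1). For every $\varepsilon>0$ there is $s\in K_j^0$ with*

$$p(s)\le\varepsilon\qquad\text{and}\qquad r(s)+\sum_{i<j}|\mathbf d(s)[i]|<\varepsilon\,\mathbf d(s)[j].$$

The second makes a fraction of the gain available at small values, and makes it certain unless an exit occurs.

**Lemma 2.** *Let $s=(\mathbf x,\mathbf Y,\Lambda)\in K_j^0$. Let $0<\lambda\le\frac1{2(1+|\mathbf x|)}$, let $0<\delta\le\frac14$ with $\delta\ge p(s)$, and let $\mathbf b\ge\mathbf 1$. There is a pair $(\mathbf Y^*,\Lambda^*)$, with $\Lambda^*$ distributed as $\Lambda$, such that:*

1. *$(\mathbf x',\mathbf Y^*,\Lambda^*)\in K_j^0$ for every $\mathbf x'\ge\mathbf b$;*
2. *$\mathbf Y^*\ge\mathbf b+\lambda\,\mathbf d(s)-2\delta\mathbf 1$ on $\{\Lambda^*=j\}$;*
3. *$\mathbf Y^*[i]\ge1$ on $\{i\le\Lambda^*<j\}$.*

*Proof of Theorem 1.* **Sufficiency.** Assume (1), take an accepted process, and fix $j$. Put

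$$V_t=f_j(\mathbf X_t)\,\mathbb I(\Lambda_t\ge j)\ge0,\qquad p_t=\mathbb P[\Lambda_{t+1}<j\mid\mathcal F_t].$$

Call a time $t$ *good* if $\Lambda_t\ge j$ and $p_t\le1/c_j$. At a good time, the $j$-th projection of the current step lies in $K_j^0$ by (R3) and (R2). If $\Lambda_t=j$, it stays in $K_j^0$ after $\mathbf e_j$ is added to $\mathbf Y$. Hence (1) gives

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+c_jp_t(1+V_t)-(1-p_t)\,\mathbb I(\Lambda_t=j).$$

At good times set $\beta_t=\xi_t=c_jp_t$ and $\zeta_t=\frac12\mathbb I(\Lambda_t=j)$. At other times set $\beta_t=\zeta_t=0$ and $\xi_t=\mathbb E[V_{t+1}\mid\mathcal F_t]$. The hypothesis of the Robbins–Siegmund theorem then holds.

Consider the event that $\Lambda_t\ge j$ for all large $t$. On it, Lévy's lemma gives $\sum_tp_t<\infty$. So all large times are good and $\sum_t(\beta_t+\xi_t)<\infty$. It follows that $\sum_t\zeta_t<\infty$, so level $j$ occurs finitely often. Thus a.s. no $j\ge1$ is the least level that occurs infinitely often, which means $T<\infty$.

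**Necessity.** Let $j$ be as in Lemma 1. For $k\ge1$, let $s_k$ be the step which that lemma gives for $\varepsilon_k=2^{-k-4}$. Let $\mathbf x_k$ be its current value and $\mathbf d_k$ its gain. Define

$$\lambda_k=\min\Big\{\frac1{2(1+|\mathbf x_k|)},\ \frac1{\mathbf d_k[j]}\Big\},\qquad\gamma_k=\lambda_k\mathbf d_k[j]\in(0,1],\qquad\delta_k=2\varepsilon_k\gamma_k .$$

We have $p(s_k)\le\delta_k$. Indeed, if the first term attains the minimum, then $p(s_k)=2\lambda_kr(s_k)\le2\varepsilon_k\gamma_k$. Otherwise $\gamma_k=1$, and $p(s_k)\le\varepsilon_k$. So Lemma 2 applies to $s_k,\lambda_k,\delta_k$.

Put $\mathbf g_k=\lambda_k\mathbf d_k-2\delta_k\mathbf 1$ and $n_k=\lceil2/\gamma_k\rceil\le3/\gamma_k$. Then $\mathbf g_k[j]\ge\gamma_k/2$, and $\mathbf g_k[i]\ge-5\varepsilon_k\gamma_k$ for $i<j$. Therefore

$$n_k\,\mathbf g_k[j]\ge1,\qquad n_k\,\mathbf g_k[i]\ge-15\varepsilon_k\quad(i<j),\qquad n_k\,p(s_k)\le6\varepsilon_k. \tag{3}$$

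The process runs in phases $k=1,2,\dots$, with component $j+1$ serving as a clock. Until an exit occurs, it maintains $\mathbf X_t[1..j]\ge\mathbf b_t$ for a deterministic vector $\mathbf b_t$. Initially $\mathbf X_0[1..j]=\mathbf b_0=2\cdot\mathbf 1$. Phase $k$ starts at level $j+1$ with the clock at $n_k$. There are three kinds of steps.

- *At level $j+1$,* draw an independent pair $(\mathbf Y^*,\Lambda^*)$ from Lemma 2 for $s_k,\lambda_k,\delta_k,\mathbf b_t$. Set $\mathbf X_{t+1}[1..j]=\mathbf Y^*$ and $\mathbf b_{t+1}=\mathbf b_t+\mathbf g_k$. If $\Lambda^*<j$, the process exits: the level becomes $\Lambda^*$ and the clock becomes 0. Otherwise the clock drops by 1. The level then stays $j+1$ if the clock is positive, and becomes $j$ if it is 0.
- *At level $j$,* set $\mathbf X_{t+1}[1..j]=\mathbf b_{t+1}=\mathbf b_t-\mathbf e_j$ and start the next phase.
- *At a level $i$ with $1\le i<j$,* move to the zero vector and to level 0. At level 0 the process is constant.

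Since $\sum_k\varepsilon_k=1/16$, the bounds on $\mathbf g_k$ give $\mathbf b_t\ge\mathbf 1$ for all $t$, as Lemma 2 requires. Item 2 of that lemma preserves $\mathbf X_t[1..j]\ge\mathbf b_t$. Each $\mathbf X_t$ is a finite mixture of integrable vectors, so it is integrable.

Steps of the first kind lie in $K^1_{j+1}$ by item 1 of Lemma 2 and (R2). Steps of the other two kinds are standard and lower the ranking component by at least 1; for the third kind this uses item 3. So $K$ accepts the process. By (3), an exit ever occurs with probability at most $6/16$. Hence $\mathbb P[T=\infty]\ge1/2$.

**Sign rules.** The inequality $\mathbb E[\mathbf Y]\le\mathbf x$ gives $\mathbf d(s)\le-\mathbb E[\mathbf Y\,\mathbb I(\Lambda<j)]$, so (2) implies (1). Conversely, let $s\in K_j^0$ with $p(s)\le1/c_j$. Raise $\mathbf Y$ by $(\mathbf x-\mathbb E[\mathbf Y])/(1-p(s))$ on $\{\Lambda=j\}$. The new step lies in $K_j^0$, has the same exit probability and risk, and has gain exactly $-\mathbb E[\mathbf Y\,\mathbb I(\Lambda<j)]$. Applying (1) to it gives (2) for $s$. ∎

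The right-hand side of (2) multiplies a probability by the current value. Conditions that merely compare expectations cannot form this product. Call a convex rule *mixable* if each $K_j^0$ is also convex as a set of pairs $(\mathbf x,\mu)$, where $\mu$ is the law of $(\mathbf Y,\Lambda)$ and laws are combined by mixing.

For instance, take any family of inequalities $\mathbb E[\psi(\mathbf Y,\Lambda)]\ge\alpha(\mathbf x)$, with $\psi$ concave in $\mathbf Y$ and $\alpha$ convex. The steps that satisfy them form a set that is convex in both senses. This format covers P-RANK, EXP-NNEG, the weak variant W-EXP-NNEG of [7], and pointwise constant lower bounds on $\mathbf Y$.

**Theorem 2.** *Let $K$ be a mixable convex rule.*

1. *$K$ is sound if and only if there are triangular forms $f_j$ and constants $c_j$ such that, for every accepted process, the components $(f_j(\mathbf X_t)+c_j+1)\,\mathbb I(\Lambda_t\ge j)$ form a LexRSM with the same levels.*
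2. *If $K$ is a sign rule, then it is sound if and only if there are triangular forms $f_j$ and constants $c_j$ such that, for every accepted process, the components $f_j(\mathbf X_t)+c_j$ form a GLexRSM with the same levels.*

*Proof.* Both "if" directions follow from the soundness of GLexRSMs. Suppose that $K$ is sound, and take $f_j,c_j$ from Theorem 1.

Let $s\in K_j^0$, with exit probability $p$ of any size. Mix $s$, with weight $\theta$, and the standard step $(\mathbf 0,\mathbf 0,j)$, with weight $1-\theta$. This multiplies $\mathbf x$, $p$, $\mathbf d(s)$ and $\mathbb E[\mathbf Y\,\mathbb I(\Lambda<j)]$ by $\theta$. For small $\theta>0$, condition (1) gives $\theta f_j(\mathbf d(s))\le c_j\theta p\,(1+\theta|\mathbf x|)$. Dividing by $\theta$ and letting $\theta\to0$ yields $f_j(\mathbf d(s))\le c_jp$. Hence

$$\mathbb E[(f_j(\mathbf Y)+c_j+1)\,\mathbb I(\Lambda=j)]\le f_j(\mathbf x)+c_j+1-p .$$

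If $s\in K_j^1$, then (R3) lowers the right-hand side by a further $1-p$. Applying these bounds to the projections of the steps of an accepted process proves item 1.

For a sign rule, the same argument applied to (2) gives

$$\mathbb E[(f_j(\mathbf Y)+c_j)\,\mathbb I(\Lambda<j)]\ge0\qquad\text{for all }s\in K_j^0. \tag{4}$$

This is EXP-NNEG for the component $f_j+c_j$. By (R3), steps in $K_j^1$ satisfy $\mathbb E[\mathbf Y]\le\mathbf x-\mathbf e_j$. The coefficients of $f_j$ are positive and its last coefficient is 1, so P-RANK and P-NNEG hold as well. ∎

Item 1 says, in essence, that every sound mixable rule reduces to the $\varepsilon$-fixability of [13]. That reduction truncates the certificate according to the level, which destroys linearity. The reduction in item 2 is affine.

The following examples keep P-RANK and replace EXP-NNEG by another lower bound on $\mathbb E[\mathbf Y[i]\,\mathbb I(\Lambda<i)]$. We write $p=\mathbb P[\Lambda<i]$.

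*Example 1 (A sound weakening).* The lower bound $-p\,(1+\mathbf x[i])$ defines a sign rule. It satisfies (2) with $f_j(\mathbf x)=\mathbf x[1]+\dots+\mathbf x[j]$ and $c_j=j+1$, so it is sound. It accepts the variable $x$ of Figure 1(a). That program has $\mathbb E[T]=\infty$, and so it has no one-dimensional GLexRSM. Indeed, for such a process, $\mathbb E[X_t\,\mathbb I(T>t)]$ is non-negative and drops by at least $\mathbb P[T>t]$ at step $t$. Thus Theorem 2 needs mixability.

*Example 2 (Unsound weakenings).* The lower bound $-1/2$ is sound in dimension one, since $X_t\,\mathbb I(T>t)$ still drops by $1/2$ in expectation before termination. It violates (2) for $j=1$, so it is unsound in dimension two. The bound $-p\,h(p)$ is also unsound, for every $h\ge0$ that tends to infinity as $p\to0$, however slowly.

*Example 3 (Convexity is needed).* Let $g(x)=(1+x)(1+\ln(1+x))$. The lower bound $-p\,g(\mathbf x[i])$ satisfies (R2) and (R3) and violates (1) for $j=1$. Yet it is sound. The function $\varphi(x)=\ln(1+\ln(1+x))$ is concave and unbounded, and $\varphi'=1/g$. With $V_t=\mathbf X_t[j]\,\mathbb I(\Lambda_t\ge j)$ and $p_t$ as above, the tangent inequality gives, on $\{\Lambda_t\ge j\}$,

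$$\mathbb E[\varphi(V_{t+1})\mid\mathcal F_t]\le\varphi(V_t)+p_t-\mathbb I(\Lambda_t=j)/g(V_t).$$

Argue as in the sufficiency proof. On the event that $\Lambda_t\ge j$ eventually, $V_t$ is bounded and the subtracted terms are summable. So level $j$ occurs finitely often.

## 4 Rules without a Prescribed Order

Section 3 kept the lexicographic order and P-NNEG. We now drop both, and keep only the three kinds of conditions from which GLexRSMs are built.

**Definition 3 (Clause Rule).** A *clause rule* consists of a finite directed multigraph with edge set $A$, a finite set $V$ of components, and a finite set of clauses for each edge. Let $\mathrm{next}(a)$ consist of the edges leaving the target of $a$ and a stop symbol $\bot$. The clauses of $a$ have the following forms, with $u,v\in V$, $w\in\{0,1\}$ and $S\subseteq\mathrm{next}(a)$:

- $\mathrm{RANK}(u,v,w)$: $\ \mathbb E[\mathbf X_{t+1}[v]\mid\mathcal F_t]\le\mathbf X_t[u]-w$;
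- $\mathrm{NNEG}(u)$: $\ \mathbf X_t[u]\ge0$;
- $\mathrm{EXP}(v,S)$: $\ \mathbb E[\mathbf X_{t+1}[v]\,\mathbb I(a_{t+1}\in S)\mid\mathcal F_t]\ge0$.

For each $v$, an edge has at most one clause $\mathrm{RANK}(\cdot,v,\cdot)$.

A *model* is an adapted process $(a_t,\mathbf X_t)$ with integrable $\mathbf X_t\in\mathbb R^V$, $a_0\in A$ and $a_{t+1}\in\mathrm{next}(a_t)$, where $\mathrm{next}(\bot)=\{\bot\}$. The clauses of $a$ must hold on $\{a_t=a\}$. The rule is *sound* if every model reaches $\bot$ a.s.

We write $\ell_t$ for the current node. Thus $\ell_0$ is the source of $a_0$, and $\ell_{t+1}$ is the target of $a_t$, or $\ell_t$ if $a_t=\bot$. The $n$-dimensional GLexRSM rule is a clause rule with one node and one edge for each level.

**Theorem 3.** *A clause rule is sound if and only if there are a map $\mathrm{lev}:A\to\{1,\dots,n\}$, sets $C_j(\ell)\subseteq V$ and integers $k_j(\ell)\ge0$ such that, in every model,*

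$$\mathbf Z_t[j]=k_j(\ell_t)+\sum_{u\in C_j(\ell_t)}\mathbf X_t[u]\qquad(1\le j\le n)$$

*is a GLexRSM with levels $\mathrm{lev}(a_t)$, where $\mathrm{lev}(\bot)=0$. Soundness can be decided, and these data computed, in polynomial time. If a sound rule has one node and $u=v$ in all RANK clauses, then $\mathbf Z$ can be taken to list some of the original components in some order.*

The proof first finds the signs that the clauses force. A *multiplier* for $(a,v)$ is a function $\phi:\mathrm{next}(a)\to[0,1]$ of the form

$$\phi(b)=1-\sum_S\lambda_S\,\mathbb I(b\in S),\qquad\lambda_S\ge0,$$

where $S$ ranges over the clauses $\mathrm{EXP}(v,S)$ of $a$. If $a$ also has the clause $\mathrm{RANK}(u,v,w)$, then on $\{a_t=a\}$

$$\mathbb E[\mathbf X_{t+1}[v]\,\phi(a_{t+1})\mid\mathcal F_t]\le\mathbf X_t[u]-w. \tag{5}$$

Let $N\subseteq A\times V$ be the least set that contains $(a,u)$ whenever

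- $a$ has the clause $\mathrm{NNEG}(u)$, or
- $a$ has a clause $\mathrm{RANK}(u,v,w)$, and some multiplier for $(a,v)$ vanishes at every $b$ with $(b,v)\notin N$.

Call a multiplier with this vanishing property *valid*. Valid multipliers vanish at $\bot$, and those for $(a,v)$ form a compact polytope, possibly empty. By (5) and induction on the construction of $N$, every model satisfies

$$\mathbf X_t[u]\ge0\quad\text{whenever }(a_t,u)\in N. \tag{6}$$

Call a non-empty set $B\subseteq A$ *cyclic* if each of its edges lies on a cycle within $B$. Then $B(a)=B\cap\mathrm{next}(a)$ is non-empty for $a\in B$. A clause $\mathrm{RANK}(u,v,w)$ of $a\in B$ is *safe* for $B$ if some valid multiplier for $(a,v)$ equals 1 on $B(a)$.

Let $C$ be the largest family of sets $C(\ell)\subseteq V$, empty at nodes not incident to $B$, with the following property. For every edge $a\in B$ from $\ell$ to $\ell'$ and every $u\in C(\ell)$, the edge $a$ has a safe clause $\mathrm{RANK}(u,v,w)$ with $v\in C(\ell')$. Such families are closed under union, so $C$ exists.

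Choose one such clause for each $u\in C(\ell)$. Distinct $u$ give distinct $v$, because each $v$ has at most one RANK clause. So $|C(\ell)|\le|C(\ell')|$, and equality holds because $a$ lies on a cycle within $B$. Consequently:

$(*)$ *The RANK clauses of $a$ with $v\in C(\ell')$ are all safe, and they form a bijection from $C(\ell)$ to $C(\ell')$.*

Call $a$ *strict* for $B$ if one of these clauses has $w=1$.

**Lemma 3.** *Let $B$ be cyclic and let $Z_t=\sum_{u\in C(\ell_t)}\mathbf X_t[u]$. In every model, on $\{a_t\in B\}$,*

$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t-\mathbb I(a_t\text{ is strict}),\qquad Z_t\ge0,\qquad\mathbb E[Z_{t+1}\,\mathbb I(a_{t+1}\notin B)\mid\mathcal F_t]\ge0 .$$

*Proof.* Let $a_t=a$ lead from $\ell$ to $\ell'$. Summing the clauses in $(*)$ gives the first inequality. A safe clause has a valid multiplier, so $(a,u)\in N$ for all $u\in C(\ell)$. Thus (6) gives the second inequality.

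For the third, take $v\in C(\ell')$ and a valid multiplier $\phi$ for $(a,v)$ that equals 1 on $B(a)$. For $b\in\mathrm{next}(a)$ we have

$$\mathbb I(b\notin B)=(1-\phi(b))+\phi(b)\,\mathbb I(b\notin B).$$

Put $b=a_{t+1}$ and multiply by $\mathbf X_{t+1}[v]$. The first term has non-negative conditional expectation by the EXP clauses. The second term is non-negative by validity and (6). Summing over $v$ finishes the proof. ∎

The matching lower bound is proved in Appendix C.

**Lemma 4.** *If some cyclic set has no strict edge, then the rule has a model that never reaches $\bot$ with probability at least $1/2$.*

*Proof of Theorem 3.* The "if" direction is the soundness of GLexRSMs. For the converse, start with $B_1=A$ and repeat the following while $B_j\neq\emptyset$.

- If $B_j$ is not cyclic, let $C_j(\ell)=\emptyset$, and let $k_j(\ell)$ count the nodes reachable from $\ell$ within $B_j$, including $\ell$. This count does not increase along edges of $B_j$. It drops along the edges that lie on no cycle within $B_j$. Remove those edges to obtain $B_{j+1}$.
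- If $B_j$ is cyclic, let $k_j=0$ and let $C_j$ be the family $C$ for $B_j$. If no edge is strict, stop: the rule is unsound by Lemma 4. Otherwise remove the strict edges to obtain $B_{j+1}$.

For a sound rule, all edges are removed within $|A|$ rounds. Let $\mathrm{lev}(a)$ be the round in which $a$ is removed. Then $\mathrm{lev}(a_t)\ge j$ exactly when $a_t\in B_j$. So $\mathbf Z[j]$ satisfies the three GLexRSM conditions, directly in the first case and by Lemma 3 in the second.

The existence of each required multiplier is an LP feasibility problem. The sets $N$ and $C$ are fixed points reached in polynomially many iterations. So the procedure runs in polynomial time.

Finally, suppose that there is one node and that $u=v$ in all RANK clauses. Then every non-empty $B$ is cyclic, and the bijections in $(*)$ are identities. So the proof of Lemma 3 applies to each $u\in C(\ell)$ separately. In each round, choose one such $u$ that has the clause $\mathrm{RANK}(u,u,1)$ on some remaining edge, and remove all edges with this clause. Lemma 4 guarantees that such a $u$ exists, and no component is chosen twice. ∎

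*Example 4.* Take the two-dimensional GLexRSM rule and delete only the clause $\mathrm{NNEG}(1)$ of edge 2. This gives the non-negativity condition of [5], with EXP-NNEG retained in full. Every multiplier for component 1 equals 1 on edge 2. Hence $(2,1)\notin N$, and none of these multipliers is valid. Component 2 has no RANK clause on edge 1. So $C$ is empty for $B=A$, and the rule is unsound by Lemma 4.

## 5 Consequences for Probabilistic Programs

In [7], a certificate for a program is a map $\boldsymbol\eta$ from states to $\mathbb R^n$, together with an invariant and a level for each transition. The level of a state is the largest level of a transition enabled in it. A *GLexRSM map* satisfies P-RANK, P-NNEG and EXP-NNEG for each non-terminal transition, in each state of the invariant that enables it, and for each nondeterministic choice.

Any convex rule $K$ can be used in the same way. Call $\boldsymbol\eta$ a *$K$-map* if the following holds in all these situations, with $j$ the level of the transition. The first $j$ components of $\boldsymbol\eta$ before and after the transition, together with the successor's level capped at $j$, form a step in $K_j^1$.

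**Corollary 1.** *Let $K$ be a sound mixable sign rule. If a program has a $K$-map, then it has a GLexRSM map with the same dimension, levels and invariant. If the $K$-map is linear, or polynomial of degree at most $m$, then so is the GLexRSM map.*

*Proof.* Take the components $f_j(\boldsymbol\eta)+c_j$. The proof of Theorem 2(2), including (4), verifies the three conditions for each accepted step separately. ∎

So no such rule certifies more programs than the rule of [7] does, with linear or with polynomial templates. This is consistent with [12,13], whose lazy rules rely on restrictions on the programs and on the certificates.

## 6 Conclusion

We characterized the sound members of two classes of termination proof rules. The GLexRSM rule is optimal, up to affine recombination of components, among mixable sign rules and among clause rules. Among all convex sign rules, EXP-NNEG can be weakened as far as (2) and no further. A natural next question is to classify the convex rules that do not assume partial non-negativity.

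# Appendix

## A Proof of Lemma 1

For each $i<j$, fix a pair $(f_i,c_i)$ that satisfies (1). Consider $s\in K_j^0$ with $p(s)\le1/c_i$ for all $i<j$. Its projection $s|_i$ lies in $K_i^0$, and it satisfies $p(s|_i)\le p(s)$ and $r(s|_i)\le r(s)$. The first $i$ components of $\mathbf Y$ are non-negative on $\{i\le\Lambda<j\}$, so

$$f_i(\mathbf d(s))\le f_i(\mathbf d(s|_i))\le c_i\,r(s).$$

Thus $l_i(s):=c_i\,r(s)-f_i(\mathbf d(s))$ is non-negative, and $|f_i(\mathbf d(s))|\le c_i\,r(s)+l_i(s)$.

The forms $f_1,\dots,f_{j-1}$ are a basis of the linear forms in the first $j-1$ coordinates. Hence there is a constant $H\ge1$, independent of $s$, such that

$$r(s)+\sum_{i<j}|\mathbf d(s)[i]|\le H\Big(r(s)+\sum_{i<j}l_i(s)\Big). \tag{7}$$

Put

$$M=\max\{2,H/\varepsilon\},\qquad f(\mathbf x)=\mathbf x[j]+M\sum_{i<j}f_i(\mathbf x),\qquad c=M\Big(1+\sum_{i<j}c_i\Big).$$

Then $f$ is a triangular form. The constant $c$ is at least $2$, at least $1/\varepsilon$, and at least every $c_i$. By the choice of $j$, the pair $(f,c)$ violates (1). So some $s\in K_j^0$ has $p(s)\le1/c$ and $f(\mathbf d(s))>c\,r(s)$. The last inequality rearranges to

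$$\mathbf d(s)[j]>M\Big(r(s)+\sum_{i<j}l_i(s)\Big).$$

Together with (7) and $M\ge H/\varepsilon$, this proves the lemma. ∎

## B Proof of Lemma 2

Take a variable $\Lambda^*$ distributed as $\Lambda$. Take vectors $\mathbf Y_1,\dots,\mathbf Y_m$ that are conditionally independent given $\Lambda^*$, with each $(\mathbf Y_k,\Lambda^*)$ distributed as $(\mathbf Y,\Lambda)$. Let $\bar{\mathbf Y}$ be their average. By (R1), $(\mathbf x,\bar{\mathbf Y},\Lambda^*)\in K_j^0$.

Let $\boldsymbol\mu=\mathbb E[\mathbf Y\mid\Lambda=j]$, which is defined because $p(s)<1$. Let

$$\mathbf D=(\boldsymbol\mu-\bar{\mathbf Y})^+\,\mathbb I(\Lambda^*=j),$$

with the positive part taken componentwise. By the $L^1$ law of large numbers, we can fix $m$ so large that $\mathbb E[\mathbf D]\le\delta\mathbf 1$. Define

$$\mathbf W=\lambda\mathbf D+\mathbb I(\Lambda^*<j)\,\mathbf 1+\mathbb I(\Lambda^*=j)\,(\mathbf b-\lambda\mathbf x-2\delta\mathbf 1),\qquad\mathbf Y^*=\lambda\bar{\mathbf Y}+\mathbf W .$$

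*Item 1.* We have $\mathbf b\ge\mathbf 1$, $\lambda\mathbf x\le\frac12\mathbf 1$ and $2\delta\le\frac12$. So the last bracket is non-negative, and $\mathbf W\ge\mathbf 0$. Each of the first two terms of $\mathbf W$ has expectation at most $\delta\mathbf 1$. Hence $\mathbb E[\mathbf W]\le\mathbf b-\lambda\mathbf x\le\mathbf x'-\lambda\mathbf x$, and

$$\Big(\frac{\mathbf x'-\lambda\mathbf x}{1-\lambda},\ \frac{\mathbf W}{1-\lambda},\ \Lambda^*\Big)$$

is a standard step. Combine it, with weight $1-\lambda$, and $(\mathbf x,\bar{\mathbf Y},\Lambda^*)$, with weight $\lambda$. The result is $(\mathbf x',\mathbf Y^*,\Lambda^*)$, which lies in $K_j^0$ by (R1).

*Item 2.* On $\{\Lambda^*=j\}$ we have $\bar{\mathbf Y}+\mathbf D\ge\boldsymbol\mu$, so $\mathbf Y^*\ge\mathbf b+\lambda(\boldsymbol\mu-\mathbf x)-2\delta\mathbf 1$. Since $\mathbf Y\ge\mathbf 0$ on $\{\Lambda=j\}$, we have $\boldsymbol\mu\ge\mathbb E[\mathbf Y\,\mathbb I(\Lambda=j)]$. Thus $\boldsymbol\mu-\mathbf x\ge\mathbf d(s)$.

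*Item 3.* On $\{i\le\Lambda^*<j\}$ we have $\bar{\mathbf Y}[i]\ge0$ and $\mathbf W[i]=1$. ∎

## C Proof of Lemma 4

Let $B$ be cyclic with no strict edge. The model walks uniformly in $B$ and leaves it with summable probabilities. We first bound the total expected decrease that the clauses can force, and then obtain the values $\mathbf X_t$ by LP duality. A maximum over the empty set is taken to be 0 in Step 1.

*Step 1: A bound inside $B$.* We construct $g:B\times V\to[0,\infty)$ such that, for each $a\in B$, each clause $\mathrm{RANK}(u,v,w)$ of $a$, and each valid multiplier $\phi$ for $(a,v)$,

$$g(a,u)\ge w+\frac1{|B(a)|}\sum_{b\in B(a)}\phi(b)\,g(b,v). \tag{8}$$

Let $P$ be the set of pairs $(a,u)\in B\times V$ such that $u\notin C(\ell)$, where $\ell$ is the source of $a$. If $(a,u)\in P$ and $a$ has the clause $\mathrm{RANK}(u,v,w)$, then $(*)$ gives $(b,v)\in P$ for all $b\in B(a)$. So we can define an operator on functions $y:P\to[0,\infty)$ by

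$$(\Phi y)(a,u)=\max\ \frac1{|B(a)|}\sum_{b\in B(a)}\phi(b)\,y(b,v).$$

The maximum ranges over the clauses $\mathrm{RANK}(u,v,w)$ of $a$ and their valid multipliers $\phi$. If this range is non-empty, the maximum is attained by compactness. The operator is monotone, positively homogeneous and subadditive. Since $\Phi1\le1$, the functions $\Phi^k1$ are non-increasing in $k$.

The family $C$ can be computed by starting with all pairs $(\ell,u)$, for $\ell$ incident to $B$, and deleting violating pairs one at a time. Let $(\ell_1,u_1),\dots,(\ell_m,u_m)$ be the deleted pairs, in order. Each has a witness $b_i\in B$ leaving $\ell_i$ with the following property. For every safe clause $\mathrm{RANK}(u_i,v,w)$ of $b_i$, the target of $b_i$ and the component $v$ form a pair $(\ell_k,u_k)$ with $k<i$.

We show by induction that $(\Phi^i1)(b_i,u_i)<1$. Consider a clause and a multiplier $\phi$ that attain the maximum, if there are any. If $\phi$ is not identically 1 on $B(b_i)$, then the average is below 1. Otherwise the clause is safe. The average then includes the term $(\Phi^{i-1}1)(b_k,u_k)$ for some $k<i$, and this term is below 1 by induction.

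Every average in the definition of $\Phi$ includes a term at some pair $(b_k,u_k)$. Hence $\Phi^{m+1}1<1$ on the finite set $P$. By monotonicity and homogeneity, $\Phi^k1$ tends to 0 geometrically. Put $g=\sum_{k\ge0}\Phi^k1$ on $P$. Subadditivity gives $g\ge1+\Phi g$, which implies (8) on $P$.

Outside $P$, let $g$ equal the constant $G=1+\max_Pg$. Take $(a,u)\notin P$ and a clause $\mathrm{RANK}(u,v,w)$ of $a$, and let $\ell'$ be the target of $a$. If $v\in C(\ell')$, then $w=0$ because $a$ is not strict, and the average in (8) is at most $G$. Otherwise the average is at most $G-1$. So (8) holds everywhere.

*Step 2: The law of the edges.* Given $a_t=a$, we draw $a_{t+1}$ from a distribution $\pi$ that is positive on all of $\mathrm{next}(a)$.

- If $a\in B$, spread mass $1-2^{-t-2}$ uniformly over $B(a)$. Spread the rest uniformly over $\mathrm{next}(a)\setminus B$, which contains $\bot$.
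- If $a\in A\setminus B$, take any positive $\pi$ with $\pi(\bot)\ge1/2$.

A path that starts in $B$ stays in $B$ forever with probability at least $1/2$.

Put $M=G+2$. Let $h(a,u)=M+g(a,u)$ for $a\in B$, and $h(a,u)=M$ for $a\in A\setminus B$. For every edge $a$, every clause $\mathrm{RANK}(u,v,w)$ of $a$, and every valid multiplier $\phi$ for $(a,v)$,

$$h(a,u)\ge w+\sum_{b\ne\bot}\pi(b)\,\phi(b)\,h(b,v). \tag{9}$$

For $a\in B$ this follows from (8), since the terms $M$ contribute at most $M$ to the sum. For $a\notin B$, the right-hand side is at most $1+(M+G)/2=M$.

*Step 3: The values.* We maintain the invariant that $\mathbf X_t[u]\ge h(a_t,u)$ whenever $(a_t,u)\in N$. It implies all NNEG clauses. Start with any $a_0\in B$ and $\mathbf X_0=h(a_0,\cdot)$.

Suppose that a history ends with $a_t=a\ne\bot$, and fix $v\in V$. Consider real unknowns $y_b$, for $b\in\mathrm{next}(a)$, subject to

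$$y_b\ge\pi(b)\,h(b,v)\ \text{ if }(b,v)\in N,\qquad\qquad\sum_{b\in S}y_b\ge0\ \text{ for each clause }\mathrm{EXP}(v,S)\text{ of }a.$$

This system is feasible, since all sufficiently large values satisfy it. Consider minimizing $\sum_by_b$. The dual program has variables $\phi(b)\ge0$ for $(b,v)\in N$ and $\lambda_S\ge0$. With $\phi(b)=0$ for the other $b$, its constraints read

$$\phi(b)+\sum_S\lambda_S\,\mathbb I(b\in S)=1\qquad\text{for all }b\in\mathrm{next}(a).$$

So the dual solutions are exactly the valid multipliers for $(a,v)$, and the dual objective is the sum in (9).

If $a$ has no clause $\mathrm{RANK}(\cdot,v,\cdot)$, choose any feasible $y$. Otherwise let $\mathrm{RANK}(u,v,w)$ be that clause. We can then choose a feasible $y$ with $\sum_by_b\le\mathbf X_t[u]-w$, by one of two arguments.

- If there is no valid multiplier, then the dual is infeasible, so $\sum_by_b$ is unbounded below.
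- If there is one, then $(a,u)\in N$. By duality, (9) and the invariant, the minimum is at most $h(a,u)-w\le\mathbf X_t[u]-w$.

Set $\mathbf X_{t+1}[v]=y_b/\pi(b)$ on $\{a_{t+1}=b\}$, and do this for every $v$. The RANK and EXP clauses of $a$ then hold, and the invariant is preserved. After $\bot$, keep $\mathbf X_t$ constant. There are finitely many histories of each length, so each $\mathbf X_t$ is integrable. This is the required model. ∎
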